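# Sharp limits for stepwise variable selection in factor model discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case fraction of the squared Mahalanobis distance of the best $k$ variables that is retained by stepwise selection of $k$ variables, when the covariance matrix has $q$ factors and $\ell$ variables may be moved at a time. Limits are taken as $k\to\infty$ with $q$ and $\ell$ fixed.

With unrestricted loadings, forward selection followed by exchanges retains exactly $\max(0,1-q/\ell)$. Forward selection alone has the same limit when $\ell\le q+\sqrt q$, and does strictly worse when $q+20\sqrt q\le\ell\le2q$. For ordinary forward selection ($\ell=1$) with one factor and communalities at most $1-\lambda$, where $\lambda\le1/2$, the limit is exactly $\lambda$. These constants give the exact limiting worst-case error rates of the corresponding sample rules, for balanced Gaussian samples with $k^3\ln p/n\to0$.

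When $q/k\le1$ is a fixed ratio and the loadings are unrestricted, it is NP-hard to improve by a constant on the fraction $1-q/k$ given by convex relaxation.

**Key words:** Discriminant Analysis, Factor Models, Forward Selection, Exchange Algorithms, Lower Bounds.

**AMS subject classification:** 62H30, 62H25, 68Q17

## 1 Introduction

Linear discrimination with more variables than observations usually combines a structured covariance estimate with variable selection. Duarte Silva [8] proposed a factor model for the first task and forward selection for the second. In his simulations with factor data, selection made the factor rule worse, and he left the matter open. This raises the question of how much stepwise selection can lose under a factor model, even when estimation error is negligible.

For arbitrary covariances, Cover and Van Campenhout [5] showed that subsets can be ranked in any order compatible with inclusion. The standard positive result, due to Das and Kempe [6], is that forward selection retains a fraction $1-\exp(-\lambda)$ of the optimum when the eigenvalues of the correlation submatrices of order $2k$ are at least $\lambda$. Extensions to other losses [9] and to exchanges [10] also depend on eigenvalues, and are vacuous when communalities may approach one. Kelner et al. [12] avoid this dependence for latent factor designs with a rescaled Lasso, but they bound prediction error and do not fix the number of variables selected. In the related theory of optimal design, single exchanges are nearly optimal for the determinant criterion and can fail badly for the A-criterion [13].

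Here it will be shown that the number of factors can take the place of the eigenvalue condition, at a price that can be computed exactly. A search that moves at most $q$ variables at a time has no guarantee. Exchanges of $\ell>q$ variables guarantee the fraction $1-q/\ell$ and, for large $k$, no more. Forward selection alone matches this until $\ell-q$ is of order $\sqrt q$. For one factor and communalities at most $1/2$, the level used in the simulations of [8], the limiting constant of ordinary forward selection is exactly $1/2$, where the bound of [6] gives $0.393$.

Section 2 defines the procedures and Section 3 states their worst-case properties. Section 4 converts these into error rates. Section 5 treats arbitrary polynomial-time methods, and Section 6 lists what remains open. All proofs are in Appendix A.

## 2 Stepwise Selection under a Factor Model

Two equally likely groups have distributions $N_p(\mu_{(0)},\Sigma)$ and $N_p(\mu_{(1)},\Sigma)$, with $\Delta=\mu_{(1)}-\mu_{(0)}\neq0$. Let $\mathcal F_q$ be the class of matrices

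$$\Sigma=\beta\beta^T+\Omega^2,\qquad \beta\in\mathbb R^{p\times q},\quad \Omega\text{ diagonal and positive}.$$

For $0<\lambda<1$, let $\mathcal F_q(\lambda)$ be the subclass in which every communality $1-\Omega_{jj}^2/\Sigma_{jj}$ is at most $1-\lambda$.

The best rule based on a set $S$ of variables has error $1-\Phi(\sqrt{D(S)}/2)$, where

$$D(S)=\Delta_S^T\Sigma_{SS}^{-1}\Delta_S .$$

Write $D_k^*=\max_{|S|=k}D(S)$ and $D(T\mid S)=D(S\cup T)-D(S)$. The selection criterion (15) of [8] is an estimate of $D(\{j\}\mid S)$.

We consider two procedures of *depth* $\ell$.

*Forward selection* starts from the empty set. It repeatedly adds the block of $\min(\ell,k-|S|)$ variables that maximizes $D$, until $|S|=k$.

*Stepwise selection* continues from there, making exchanges of at most $\ell$ variables that increase $D$, in any order. It ends at an *$\ell$-stable* set, that is, a set $S$ of size $k$ with $D(S')\le D(S)$ whenever $|S'|=k$ and $|S'\setminus S|\le\ell$.

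For a given class of covariances, $R_{fw}(k)$ and $R_{sw}(k)$ denote the infima of $D(S)/D_k^*$ for the two procedures. The infima are over all $p\ge k$, all $\Delta$, all $\Sigma$ in the class, and all choices that the procedure leaves open. Throughout, $k\ge\ell$ and $k>q\ge1$.

## 3 Worst-Case Properties

The first result places no restriction on the loadings.

**Theorem 1.** *Consider the class $\mathcal F_q$ and depth $\ell$, and put $\theta=\max(0,1-q/\ell)$. Limits are taken as $k\to\infty$.*

*(a) Every $\ell$-stable set satisfies $D(S)\ge\theta D_k^*$, while $R_{fw}(k)$ and $R_{sw}(k)$ are at most $\theta k/(k-q)$. Hence $R_{sw}(k)\to\theta$, and both ratios are zero if $\ell\le q$.*

*(b) If $\ell\le q+\sqrt q$, then $R_{fw}(k)\to\theta$.*

*(c) If $q+20\sqrt q\le\ell\le2q$, then $\limsup R_{fw}(k)<\theta$.*

Thus the smallest useful depth is $q+1$, and its constant is exactly $1/(q+1)$ for both procedures. The loss arises because a block may have to spend $q$ of its places on variables that only measure the factors. The best subset pays this cost once, whereas a search of depth $\ell$ weighs it against a single block. Part (c), whose range is nonempty for $q\ge400$, shows that the order $\sqrt q$ in (b) cannot be improved.

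The second result concerns the usual depth, $\ell=1$, which is the one used in [8].

**Theorem 2.** *Consider the class $\mathcal F_q(\lambda)$ and depth one.*

*(a) Every $1$-stable set satisfies $D(S)\ge\lambda(1-\sqrt{q/k})^2D_k^*$, while $R_{fw}(k)$ and $R_{sw}(k)$ are at most $\lambda k/(k-1)$. Hence $R_{sw}(k)\to\lambda$.*

*(b) If $q=1$ and $\lambda\le1/2$, then $R_{fw}(k)\to\lambda$.*

In [8] selection also stops when the best increment falls below a threshold, and the factor model may be only approximate. Both features are covered by the next statement, in which $K$ plays the role of the constant $K_{0F_q}$ of [8].

**Proposition 1.** *Suppose that $\Sigma_0\preceq\Sigma\preceq K\Sigma_0$ for some $\Sigma_0\in\mathcal F_q$, and let $\ell>q$. If $D(T\mid S)\le\tau$ for all $|T|\le\ell$, then*

$$D(S)\ge D_k^*-\frac{Kk\tau}{\ell-q}.$$

*Consequently, forward selection retains at least the fraction $1-\exp(-\theta/K)-o(1)$ of $D_k^*$ as $k\to\infty$.*

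The proofs are given in Sections A.1 to A.4.

## 4 Asymptotic Error Rates

Suppose now that $n/2$ observations are available from each group. Let $\hat D$ be $D$ computed from the sample means and the pooled sample covariance. Let $\hat\delta$ be Fisher's rule on the $k$ variables selected with $\hat D$. For a class $\mathcal F$ and a constant $c>0$, let $\overline W(\hat\delta)$ be the supremum of its expected error rate over all $\Sigma\in\mathcal F$ and all means with $D_k^*\ge c^2$.

**Theorem 3.** *Fix $q,\ell,\lambda,c$, and let $k\to\infty$, $p\ge2k$ and $k^3\ln p/n\to0$. Then*

$$\overline W(\hat\delta)\to1-\Phi\Big(\frac c2\sqrt\gamma\Big)$$

*in each of the following cases.*

*(i) $\mathcal F=\mathcal F_q$ and $\gamma=\theta$, for stepwise selection of any depth, and for forward selection of depth $\ell\le q+\sqrt q$.*

*(ii) $\mathcal F=\mathcal F_q(\lambda)$, $\ell=1$ and $\gamma=\lambda$, for stepwise selection, and for forward selection if $q=1$ and $\lambda\le1/2$.*

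The proof is in Section A.5. Table 1 evaluates the limit at $c=3$, the separation used in [8].

**Table 1.** Limiting worst-case error rates. The best $k$ variables give at most $0.067$.

| $q$ | $\ell$ | Communalities | Procedure | Error |
|---|---|---|---|---|
| 1 | 1 | at most 0.5 | both | 0.144 |
| 1 | 1 | at most 0.9 | both | 0.318 |
| 1 | 1 | unrestricted | both | 0.500 |
| 1 | 2 | unrestricted | both | 0.144 |
| 1 | 4 | unrestricted | stepwise | 0.097 |
| 2 | 2 | unrestricted | both | 0.500 |
| 2 | 3 | unrestricted | both | 0.193 |

Our parameter space differs from that of the asymptotic theorem in [8]. As in the simulations of that paper, the largest eigenvalue may grow with $p$. The means are not confined to a fixed compact set, and the rule may use only as many variables as the benchmark. Theorem 3 therefore measures the cost of the selection step and does not contradict that theorem.

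## 5 Selection in Polynomial Time

One may ask how much can be gained by abandoning stepwise search. In this section $\Delta$, $\beta$ and $\Omega$ are rational inputs, and $q$ may grow.

**Theorem 4.** *Fix $\varepsilon>0$.*

*(a) A set of $k$ variables with $D(S)\ge(1-q/k-\varepsilon)D_k^*$ can be found in polynomial time.*

*(b) For every rational $\alpha\in(0,1]$, it is NP-hard to find $k$ variables with $D(S)\ge(1-\alpha+\varepsilon)D_k^*$ on inputs with $q=\alpha k$ and unrestricted loadings. (Here $q=k$ is allowed.)*

The proof is in Section A.6. Part (a) is essentially known, and is included to identify the threshold. It uses the relaxation of Pilanci, Wainwright and El Ghaoui [15], and closely related rounding bounds appear in [2] and [14]. The new statement is (b). Exact optimization of the related c-optimal design criterion was shown to be NP-hard in [4].

## 6 Discussion and Perspectives

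Under a factor model, the worst-case loss of stepwise selection is governed by $q/\ell$, and that of the best polynomial-time method by $q/k$. When many variables are to be selected and communalities are high, this favors the convex relaxation over a search of any fixed depth. These are worst-case statements, and we do not claim that they explain the particular simulation results of [8].

Three questions remain open. For $\ell>q+\sqrt q$, the limiting ratio of forward selection lies between $1-\exp(-\theta)$ and $\theta$, but we do not know its value. The same is true at depth one, with $\lambda$ in place of $\theta$, when $q\ge2$ or $\lambda>1/2$. Finally, the proof of Theorem 4(b) uses exponentially large loadings, so it does not determine the polynomial-time threshold under bounded communalities.

## A Proofs

### A.1 Preliminaries and Proposition 1

Rescale the variables so that $\Omega=I$. This changes neither $D$ nor the communalities. Let $b_j^T$ be the $j$th row of $\beta$, and put

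$$r_j(f)=\Delta_j-b_j^Tf,\qquad Q_S(f)=\|f\|^2+\sum_{j\in S}r_j(f)^2,\qquad M_S=I+\sum_{j\in S}b_jb_j^T .$$

Write $\|z\|_M^2=z^TMz$, and let $f_S$ minimize $Q_S$. Woodbury's formula gives

$$Q_S(f)=D(S)+\|f-f_S\|_{M_S}^2 ,$$

and, for $T$ disjoint from $S$,

$$D(T\mid S)=r_T(f_S)^T\big(I+\beta_TM_S^{-1}\beta_T^T\big)^{-1}r_T(f_S).\tag{1}$$

Membership in $\mathcal F_q(\lambda)$ means that $1+\|b_j\|^2\le1/\lambda$ for all $j$. The letter $O$ always denotes an optimal set of size $k$.

For $x\in[0,1]^p$ define

$$D(x)=\min_f\Big\{\|f\|^2+\sum_jx_jr_j(f)^2\Big\}.$$

This function is concave and nondecreasing, vanishes at $0$, and equals $D(S)$ at the indicator vector $1_S$. We round it by the Carathéodory argument familiar from optimal design (compare [2]), keeping track of two counts at once. Lemmas 1 and 2 also hold for $q=0$.

**Lemma 1.** *Let $u,v$ be integers, $S$ a set, and $x\in[0,1]^p$ a vector with $\sum_jx_j\le u$ and $\sum_{j\notin S}x_j\le v$. Then some $S'$ satisfies $|S'|\le u+q$, $|S'\setminus S|\le v+q$ and $D(S')\ge D(x)$.*

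*Proof.* Let $f$ attain $D(x)$, and write $r_j=r_j(f)$, so that $f=\sum x_jr_jb_j$. Consider the polytope of all $y\in[0,1]^p$ that obey the two counting constraints and the $q$ equations $\sum y_jr_jb_j=f$. On this polytope $f$ remains the minimizer, so $D(y)$ is affine. Take a maximizing vertex $y$. Let $S'$ be its support and $J$ its set of fractional coordinates.

Let $s\in\{0,1,2\}$ be the rank of the tight counting constraints, restricted to $J$. Since $y$ is a vertex, $|J|\le q+s$. If $s=1$, the sum of $y$ over some part of $J$ is a positive integer. If $s=2$, this holds for both $J\cap S$ and $J\setminus S$. In every case $\sum_Jy_j\ge s$, and so $\sum_J(1-y_j)\le q$. Rounding $y$ up therefore increases each count by at most $q$, and does not decrease $D$. ∎

**Lemma 2.** *Let $\ell>q$ and $G=\max_{|T|\le\ell}D(T\mid S)$. There is a vector $g$ such that, for every $A$ disjoint from $S$,*

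$$\|g-f_S\|_{M_S}^2\le G,\qquad\sum_{j\in A}r_j(g)^2\le\max\Big(1,\frac{|A|}{\ell-q}\Big)G.\tag{2}$$

*Moreover, if $|A|\le k$, then*

$$D(A\mid S)\le\frac{kG}{\ell-q}.\tag{3}$$

*Proof.* Let $Y$ be the set of $y\in[0,1]^p$ that vanish on $S$ and have sum at most $\ell-q$. Lemma 1 gives $D(1_S+y)\le D(S)+G$ on $Y$. The function $Q_S(f)+\sum y_jr_j(f)^2$ is affine in $y$, and convex and coercive in $f$. By the minimax theorem, a single $g$ satisfies

$$\|g-f_S\|_{M_S}^2+\sum_jy_jr_j(g)^2\le G\qquad\text{for all }y\in Y.$$

Taking multiples of $1_A$ gives (2). Taking $y=\frac{\ell-q}k1_A$ and using $D(S\cup A)\le Q_{S\cup A}(g)$ gives (3). ∎

*Proof of Proposition 1.* Let $C$ and $C_0$ be the conditional covariances given the variables in $S$, under $\Sigma$ and $\Sigma_0$ respectively. Schur complements preserve order, so $C_0\preceq C\preceq KC_0$. As in (1), $C_0$ has $q$ factors.

For a fixed vector $r$ we have $D(T\mid S)=r_T^TC_{TT}^{-1}r_T$. The criterion $D_0$ of the pair $(r,C_0)$ thus satisfies $D(T\mid S)\le D_0(T)\le KD(T\mid S)$. Applying (3) to $D_0$ at the empty set gives $D(O\setminus S\mid S)\le Kk\tau/(\ell-q)$.

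It follows that each of the $\lfloor k/\ell\rfloor$ full forward steps multiplies $D_k^*-D(S)$ by at most $1-(\ell-q)/(Kk)$. As in [6], this proves the last claim. ∎

### A.2 Theorems 1(a) and 2(a)

For later use, we assume only that no exchange of at most $\ell$ variables increases $D(S)$ by more than $\xi\ge0$.

*The guarantee in Theorem 1(a).* Let $\ell>q$, $t=\ell/k$ and $x=(1-t)1_S+t\theta1_O$. The entries of $x$ sum to $k-q$, and those outside $S$ sum to at most $\ell-q$. Lemma 1 and concavity give a set $S'$ with $|S'|\le k$, $|S'\setminus S|\le\ell$ and

$$D(S')\ge(1-t)D(S)+tD(\theta1_O)\ge(1-t)D(S)+t\theta D_k^*.$$

Completing $S'$ to size $k$ with elements of $S$ shows that $D(S')\le D(S)+\xi$. Hence

$$D(S)+k\xi\ge\theta D_k^*.\tag{4}$$

*The guarantee in Theorem 2(a).* We may assume $p>k$. Write $r_j=r_j(f_S)$, $M=M_S$ and $\rho=\max_{j\notin S}r_j^2$. For $i\in S$ put $s_i=(b_i^TM^{-1}b_i)^{1/2}$, so that $s_i<1$ and $\sum_Ss_i^2\le q$. For $i\in S$, $j\notin S$ and every $z$,

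$$(r_i-b_i^Tz)^2\le\frac{r_i^2}{1-s_i}+s_i\|z\|_M^2,\qquad\|z\|_M^2+(r_j-b_j^Tz)^2\ge\lambda r_j^2 .$$

Exchanging $i$ for $j$ therefore changes $D$ by at least $(1-s_i)\lambda r_j^2-r_i^2/(1-s_i)$. With $w_i=\lambda(1-s_i)^2\le1$, it follows that $w_i\rho\le r_i^2+\xi$.

Put $W=\sum_Sw_i$. Then $W\rho\le D(S)+k\xi$, and

$$D_k^*\le Q_O(f_S)\le D(S)+\sum_{i\in S\setminus O}(\rho-r_i^2)\le D(S)+k\xi+(k-W)\rho\le\frac kW\big(D(S)+k\xi\big).$$

The triangle inequality gives $W\ge\lambda(\sqrt k-\sqrt q)^2$, and so

$$D(S)+k\xi\ge\lambda\big(1-\sqrt{q/k}\big)^2D_k^*.\tag{5}$$

*The example for Theorem 1(a).* Take $k$ *decoys*, with $b_j=0$ and $\Delta_j^2=a=\theta+2\varepsilon$. Each decoy adds exactly $a$ to any set. Add a set $H$ consisting of:

- $k-q$ *carriers*, with $\Delta_j=1$ and $b_j=\varepsilon^{-1/2}(1,\dots,1)^T$;
- $q$ *suppressors*, with $\Delta_j=0$ and loadings equal to $L$ times the coordinate vectors.

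By (1), a set $T\subseteq H$ with $s$ carriers and $m$ suppressors has

$$D(T)=\frac s{1+sv},\qquad v=\frac1\varepsilon\Big(q-m+\frac m{1+L^2}\Big).$$

For $1\le|T|\le\ell$ this gives $D(T)\le\max(\varepsilon,|T|-q)\le a|T|-\varepsilon$. Both procedures therefore return the decoys, and every move involving $H$ loses by at least $\varepsilon$. On the other hand, $D(H)\to k-q$ as $L\to\infty$. Letting $\varepsilon\to0$ proves the bound.

*The example for Theorem 2(a).* Take $k$ decoys with $\Delta_j^2=\lambda+\varepsilon$. Let $H$ consist of $k$ variables with $\Delta_j=1$ and loadings $\pm\sqrt{1/\lambda-1}$, of alternating sign, on the first factor. One variable of $H$ adds $\lambda$ to a set of decoys, so it loses by $\varepsilon$. A subset of $H$ with balanced signs has $D$ equal to its size, so $D(H)\ge k-1$. Again let $\varepsilon\to0$. ∎

### A.3 Theorems 1(b) and 2(b)

We treat two cases together. In the first, $1\le\ell-q\le\sqrt q$ and $\gamma=\theta$. In the second, $\ell=q=1$, $\Sigma\in\mathcal F_1(\lambda)$ and $\gamma=\lambda\le1/2$. In both,

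$$1+\frac\ell{\ell-q+1}\le\frac1\gamma .\tag{6}$$

Indeed, in the first case (6) is equivalent to $(\ell-q)^2\le q$.

Let $N=\lfloor k/\ell\rfloor$, and let $\emptyset=S_0\subset\dots\subset S_N$ be *any* chain with $|S_t|=t\ell$. Put $G_t=\max_{|T|\le\ell}D(T\mid S_t)$. We prove that

$$\sum_{t<N}G_t\ge(\gamma-o(1))D_k^*,\tag{7}$$

uniformly over models and chains. For the forward chain the left side is $D(S_N)$, so (7) and the examples of Section A.2 give both theorems.

For each $t<N$ there is a vector $g_t$ such that

$$Q_{S_t}(g_t)\le D(S_t)+G_t,\qquad\sum_{j\in A}r_j(g_t)^2\le\frac{|A|+\ell}{\gamma\ell}\,G_t\quad\text{if }A\cap S_t=\emptyset.\tag{8}$$

In the first case this follows from (2). In the second, take $g_t=f_{S_t}$ and use (1).

Rescale $\Delta$ so that $\sum_{t<N}G_t=1$, and fix $\varepsilon\in(0,1)$. Let $t_0$ be the first $t$ with $G_t\le1/(\varepsilon N)$. Then $t_0\le\varepsilon N$. Given $t_i$, let $t_{i+1}$ be the first later $t<N$ with $G_t\le G_{t_i}-\varepsilon/N$. The sequence ends at some $t_m$ with $m\le\varepsilon^{-2}$, and we set $t_{m+1}=N$. By construction,

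$$G_{t_i}\le G_t+\varepsilon/N\qquad(t_i\le t<t_{i+1}).\tag{9}$$

Also $G_{t_m}\le G_t+\varepsilon/N$ for every $t<N$, so $G_{t_m}\le(1+\varepsilon)/N$. Write $S=S_{t_m}$, $M=M_S$ and $g=g_{t_m}$.

*Case 1: some $z$ with $\|z\|_M=1$ has $(b_j^Tz)^2\le\varepsilon/\ell$ for all $j\notin S$.* Here one factor can be discarded. Write $M^{-1}=zz^T+V$, where $V\succeq0$ has rank $q-1$. On the variables outside $S$, put $C=I+\beta M^{-1}\beta^T$ and $C'=I+\beta V\beta^T$. Then $C'\preceq C$, and $C_{TT}\preceq(1+\varepsilon)C'_{TT}$ for $|T|\le\ell$.

Apply (3), at the empty set, to the $(q-1)$-factor model with covariance $C'$ and mean difference $r(f_S)$. Together with (1), this gives

$$D_k^*\le D(S)+\frac{(1+\varepsilon)kG_{t_m}}{\ell-q+1}\le1+(1+\varepsilon)^2\,\frac{N+1}N\,\frac\ell{\ell-q+1}.$$

By (6), this is at most $(1+\varepsilon)^2(1+1/N)/\gamma$.

*Case 2: there is no such $z$.* Here all the $g_{t_i}$ are close to $g$. For every $z$ we have $\|z\|_M^2\le(\ell/\varepsilon)\max_{j\notin S}(b_j^Tz)^2$. For $j\notin S$ and every $i\le m$, (8) gives $r_j(g_{t_i})^2\le2/(\gamma\varepsilon N)$. Since $b_j^T(g_{t_i}-g)=r_j(g)-r_j(g_{t_i})$, we obtain

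$$\|g_{t_i}-g\|_M^2\le\zeta:=\frac{8\ell}{\gamma\varepsilon^2N}.$$

Put $A_i=O\cap(S_{t_{i+1}}\setminus S_{t_i})$ for $i<m$, and $A_m=O\setminus S$. Then

$$D_k^*\le Q_{S_{t_0}}(g)+\sum_{i=0}^m\sum_{j\in A_i}r_j(g)^2 .$$

The right side is the squared norm of a vector made of $g$ and residuals. Replace $g$ by $g_{t_0}$ in the first term and by $g_{t_i}$ on $A_i$. Nothing changes on $A_m$. Each of the other $m+1$ parts involves only variables in $S$, so it moves by a vector of squared norm at most $\zeta$. By the triangle inequality and (8), $\sqrt{D_k^*}\le\sqrt Z+\sqrt{(m+1)\zeta}$, where

$$Z=D(S_{t_0})+\frac1{\gamma\ell}\sum_{i=0}^m|A_i|G_{t_i}+\frac{m+2}{\gamma\varepsilon N}.$$

We have $\sum|A_i|\le\ell(N+1)$, and $|A_i|\le\ell(t_{i+1}-t_i)$ for $i<m$. As $G_{t_i}\ge G_{t_m}$, (9) yields

$$\frac1\ell\sum_{i=0}^m|A_i|G_{t_i}\le(t_0+1)G_{t_m}+\sum_{i=0}^m(t_{i+1}-t_i)G_{t_i}\le3\varepsilon+\frac2N+\sum_{t_0\le t<N}G_t .$$

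Finally, $D(S_{t_0})\le\sum_{t<t_0}G_t$ and $\gamma\le1$. Hence $D_k^*\le(1+3\varepsilon)/\gamma+O(N^{-1/2})$, with a constant depending only on $\varepsilon,\ell,\gamma$.

Letting $N\to\infty$ and then $\varepsilon\to0$ in both cases proves (7). ∎

### A.4 Theorem 1(c)

We need two tools. The first is the rank-preserving map of Gabizon and Raz [11], which will be used again in Section A.6.

**Lemma 3.** *Given integer vectors in $\mathbb R^m$ and $d\ge1$, one can compute an integer $d\times m$ matrix $P$ that maps every independent subfamily of at most $d$ of the vectors to an independent family. The time is polynomial in $d$ and the input size.*

*Proof.* Put $P_{ij}=t^{ij}$. Let $V$ have as columns $s\le d$ independent vectors of the family. Expand the determinant of the first $s$ rows of $PV$ by Cauchy–Binet. A row basis $j_1<\dots<j_s$ of $V$ contributes a polynomial in $t$ of degree $\sum_i i\,j_i$. The basis chosen greedily from the last row dominates every other basis coordinatewise, so the top degree occurs only once.

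The determinant is thus a nonzero integer polynomial. Its coefficients are at most $(dmh)^d$ in absolute value, where $h\ge1$ bounds the entries of the vectors. Therefore $t=(dmh)^d+2$ is not a root. ∎

For the second tool, divide the variables into *types* $1,2,\dots$. Variables of type $a$ share a mean difference, a scalar loading $\sigma_a$ and a nonzero *direction* $u_a\in\mathbb R^{q-1}$. Their loading vector is $(\sigma_a,L^au_a)$. A type present in $T$, and each of its variables in $T$, is *active* if its direction is spanned by those of the higher types present in $T$. Let $D^0$ be the criterion of the one-factor model with loadings $\sigma_a$.

**Lemma 4.** *As $L\to\infty$, $D(T)$ tends to the value of $D^0$ on the active variables of $T$.*

*Proof.* Write $f=(f_1,\psi)$. The inactive directions are independent, and each active direction is a combination of higher inactive ones. The numbers $z_a=L^au_a^T\psi$ for inactive $a$ can thus be prescribed freely, with $\|\psi\|=O(\|z\|/L)$. For active $a$ we always have $L^au_a^T\psi=O(\|z\|/L)$.

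For the upper bound, take the $f_1$ that is optimal for $D^0$ and choose $z$ to annul the inactive residuals. For the lower bound, note that $Q_T(f_T)\le Q_T(0)$ keeps $f_1$ and $z$ bounded at the minimizer. The active residuals then differ from those of the one-factor model by $O(1/L)$. ∎

*The construction.* The hypothesis gives $q\ge400$ and $\ell\ge800$. Put

$$d=q-2,\qquad\vartheta=\frac{\ell-d}\ell=\theta+\frac2\ell\le0.5025,\qquad h=\frac{\sqrt\vartheta}{10}.$$

Fix $0<\varepsilon\le0.005$ and let $k$ be large. There are stages $i=1,\dots,\lceil k/(2\ell)\rceil$, followed by a last stage $H$. Later stages have higher types. In increasing order of type, stage $i$ contains:

- $\ell$ *movers* of one type, with $\sigma=1/(2\sqrt k)$;
- $\ell-d$ *keys* of one type, with $\sigma=0$;
- $d$ suppressors of distinct types, with $\sigma=0$ and mean difference zero.

Stage $H$ contains $k-d$ carriers of one type, with $\sigma=h/\sqrt k$ and mean difference one, followed by $d$ suppressors as above.

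Give the types of each stage distinct integer points of the moment curve in that stage's own copy of $\mathbb R^d$. Map the direct sum to $\mathbb R^{d+1}=\mathbb R^{q-1}$ by Lemma 3. Then any $d$ directions are independent, and $d+1$ directions are dependent exactly when they belong to one stage.

The remaining mean differences are defined recursively. Let $\sqrt k\,\phi_i$ be the minimizing factor value for $D^0$ on the stages before $i$, so that $\phi_1=0$. Put

$$c_i=1-h\phi_i,\qquad\rho_i=(1+2\varepsilon)\sqrt\vartheta\,c_i .$$

The keys of stage $i$ have mean difference $(1+\varepsilon)c_i$, and its movers have mean difference $\phi_i/2+\rho_i$. The least squares update is

$$\phi_{i+1}-\phi_i=\frac{\ell\rho_i}{2k\,(1+i\ell/(4k))}.$$

By induction over the stages, $\rho_i\le0.72$, $0\le\phi_i\le0.18$ and $c_i\ge0.98$, and $c_i$ is strictly decreasing. The update also gives

$$\phi_i\ge\frac{\sqrt\vartheta}5\cdot\frac{2\ell(i-1)}k .\tag{10}$$

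At the factor value $\sqrt k\phi_i$, the movers of stages $i$ and later have residuals in $[0,0.81]$, and the carriers have residual $c_i$. Among all variables of stages $i$ and later, the keys of stage $i$ therefore have strictly the largest absolute residual.

*The forward path.* We work with the limit in Lemma 4. Suppose that exactly the stages before $i$ have been selected. Their keys and movers remain active whatever is added, and suppressors never affect $D^0$. The increment of a block is at most the sum of the current squared residuals of its active variables.

The number of inactive types in a new block equals the rank of its directions. If the block has an active variable, this rank is at least $d$, with equality only if the block lies in one stage. Hence the unique best block consists of the keys and suppressors of stage $i$. It adds $(\ell-d)(1+\varepsilon)^2c_i^2$ and leaves the factor value unchanged.

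At the next step, a block with $s<\ell$ movers of stage $i$ adds at most

$$s\rho_i^2+\max(0,\ell-s-d)(1+\varepsilon)^2c_i^2\le s\rho_i^2+(\ell-s)\vartheta(1+\varepsilon)^2c_i^2\le\ell\rho_i^2-2\varepsilon\vartheta c_i^2 .$$

The $\ell$ movers add at least $\ell\rho_i^2/(1+\ell/(4k))$, which is larger when $k$ is large. Thus stage $i$ is completed.

For fixed $k$ these comparisons are strict and finite in number, so they persist for large $L$. A final partial block adds no more than a full one. By (10), the selected set satisfies

$$\frac{D(S)}k\le(1+2\varepsilon)^2\vartheta\int_0^1\Big(1-\frac{\vartheta x}{50}\Big)^2dx+o(1).$$

On the other hand, $\lim_{L\to\infty}D(H)\ge(k-d)/(1+h^2)$. Letting $\varepsilon\to0$ gives

$$\limsup R_{fw}(k)\le\vartheta\Big(1+\frac\vartheta{100}\Big)\Big(1-\frac\vartheta{50}+\frac{\vartheta^2}{7500}\Big)\le\vartheta-\frac{\vartheta^2}{100}.$$

This is less than $\theta$, because $\vartheta^2/100>(\ell-q)^2/(100\ell^2)\ge4q/\ell^2\ge2/\ell$. ∎

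### A.5 Theorem 3

For $m\ge k$, the singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt m$ with probability at least $1-2\exp(-t^2/2)$ [7]. Combine this with the Gaussian tail bound for the sample means and a union bound over subsets. Put $\eta=C\sqrt{k\ln p/n}$, with $C$ a large constant. With probability tending to one, uniformly in the parameters, all sets with $|S|\le k$ satisfy

$$\big\|\Sigma_{SS}^{-1/2}\hat\Sigma_{SS}\Sigma_{SS}^{-1/2}-I\big\|_2\le\eta,\qquad\big\|\Sigma_{SS}^{-1/2}(\bar X_y-\mu_{(y)})_S\big\|\le\eta\quad(y=0,1).$$

We work on this event. There $|\hat D(S)-D(S)|=O(\eta)(1+D(S))$, and by assumption $k\eta\to0$.

Let $\hat S$ be the selected set. After whitening by $\Sigma_{\hat S\hat S}$, the unit normal $u$ of Fisher's rule satisfies $u^T\hat\Delta\ge(1-2\eta)\|\hat\Delta\|$. Hence

$$(1-2\eta)\sqrt{D(\hat S)}-4\eta\le u^T\Delta\le\sqrt{D(\hat S)} .$$

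The midpoint of the means is estimated within $\eta$. The conditional error rate is therefore $1-\Phi(\sqrt{D(\hat S)}/2)+O(\eta)$, uniformly.

For the upper bound on the error we may assume $\gamma>0$. In terms of $D$, each step of forward selection is optimal up to $\xi=O(\eta)(1+D(\hat S))$. Likewise, the output of stepwise selection is stable up to such a $\xi$. By (4), (5) or (7),

$$D(\hat S)+k\xi\ge(\gamma-o(1))c^2 .$$

Since $k\eta\to0$, this gives $D(\hat S)\ge\gamma c^2-o(1)$.

For the lower bound, take the relevant example of Section A.2, with $k-q-1\le D(H)\le k$. Add $p-2k$ independent variables with mean difference zero, and rescale $\Delta$ so that $D(H)=c^2$. All values of $D$ are then bounded. Every move involving a variable other than a decoy loses by at least $\varepsilon c^2/k$, which is of larger order than $\eta$. The sample procedure thus returns the decoys, and $D(\hat S)\le(\gamma+2\varepsilon)c^2+o(1)$. Let $\varepsilon\to0$. ∎

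### A.6 Theorem 4

*(a)* The maximum of the concave function $D(x)$ over $x\in[0,1]^p$ with $\sum x_j\le k-q$ is at least $(1-q/k)D_k^*$. Its values and gradients are computable by rational linear algebra, so the ellipsoid method finds a rational feasible point within a factor $1-\varepsilon$ of the maximum in polynomial time. Lemma 1 rounds this point to at most $k$ variables by one linear program. Complete the set arbitrarily.

*(b)* We use the following result of [3], in the form used in [1]. For every constant $C>1$, given a set system and an integer $s$, it is NP-hard to distinguish two cases. In the first, $s$ of the sets partition the ground set. In the second, every cover uses at least $Cs$ sets.

Take a large integer $C$ such that $C/\alpha$ is an integer, and put $q=Cs$ and $k=q/\alpha$. Apply Lemma 3, with $d=q$, to the all-ones vector and the incidence vectors of the sets. Call the images $u_0$ and $u_1,u_2,\dots$. In the first case, $u_0$ is a sum of $s$ of the other images. In the second, it is outside the span of any $q-1$ of them.

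Let $h\ge1$ be an integer bounding the norms of the $u_i$, and put $L=h^q$. Take $k$ carriers with mean difference one and loading $Lu_0$. For each set take a suppressor with mean difference zero and loading $k^2Lu_i$. This input has polynomial size. By (1), $m$ carriers together with the suppressors in $J$ give

$$D=\frac m{1+mv},\qquad v=\min_w\Big\{L^2\Big\|u_0-\sum_{i\in J}w_iu_i\Big\|^2+\frac{\|w\|^2}{k^4}\Big\}.$$

In the first case, the partition gives $v\le s/k^4$, and so $D_k^*\ge k-s-1$.

In the second case, if $|J|\ge q$, then $D\le k-q$. If $|J|<q$, the squared distance from $u_0$ to the span of the $u_i$, $i\in J$, is a ratio of positive integer Gram determinants, and is at least $h^{-2q}$. Then $v\ge1$ and $D\le1$. Hence $D_k^*\le k-q+1$.

The ratio of the two bounds is at most $(1-\alpha+1/C)/(1-2/C)$, which is less than $1-\alpha+\varepsilon$ for large $C$. Evaluating $D$ at the output of the supposed algorithm would therefore distinguish the two cases. ∎
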